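# How Many More Nodes Does a Better Neural Network Classifier Need?

Claude

*Autonomous unpublished manuscript*

Abstract— **The error probability of the best classifier with one hidden layer of $k$ threshold nodes tends to the Bayes risk as $k$ grows. We ask how long it can stay constant on the way. For the squared error, one more node always helps. For the error probability in $\mathcal R^d$, it is proven that $5d(k+1)^{(k+3)/2}$ nodes give a strict improvement for every distribution whose Bayes risk has not yet been reached, and that $k^{k/2-o(k)}$ nodes can be necessary if $d\ge k$. Exponentially many can be necessary in every fixed dimension $d\ge20$. These plateaus occur at error probabilities arbitrarily close to $1/2$, for distributions with a density and zero Bayes risk. As a consequence, a rule that enlarges the network until its error count stops improving must look exponentially far ahead to be universally consistent.**

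Index Terms—**Pattern recognition, neural networks, approximation error, universal consistency, incremental training**

## I. Introduction

Let $(X,Y)$ be a random pair in $\mathcal R^d\times\{0,1\}$, let $\mu$ be the distribution of $X$, and put $\eta(x)=\Pr\{Y=1|X=x\}$. A real function $f$ decides class 1 where $f>0$ and class 0 elsewhere. Its error probability is $L(f)$, and the infimum over all measurable $f$ is the *Bayes risk* $L^*$. A *network with $k$ nodes* is a function

$$f(x)=c_0+\sum_{i=1}^k c_i\sigma(a_i^Tx+b_i),\tag{1}$$

where $\sigma(t)=1$ for $t\ge0$ and $\sigma(t)=-1$ for $t<0$. Let $L_k$ be the infimum of $L(f)$ over these networks.

Faragó and Lugosi [7] showed that $L_k\downarrow L^*$ for every distribution, and deduced that minimizing the number of training errors is strongly universally consistent for suitably growing $k$. They also pointed to Barron's iterative approximation [2], which adds nodes one at a time, as a possible route to fast training. This suggests a question. *If $L_k>L^*$, how many nodes does it take to do strictly better?*

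For the squared error the answer is $k+1$. Let $f_n$ be a minimizing sequence of $k$-node networks for $E(\eta(X)-f(X))^2$, and suppose that an extra node does not help. Then $\eta-f_n$ is asymptotically orthogonal to every node, hence by denseness to $\eta$. It is also asymptotically orthogonal to $f_n$, so it tends to zero. Quantitative forms of this fact underlie the greedy methods of Jones [11], Barron [2], and Barron, Cohen, Dahmen, and DeVore [3].

For the error probability, define $N_d(k)$ as the smallest $K$ such that

$$L_k>L^*\quad\text{implies}\quad L_K<L_k$$

for every distribution on $\mathcal R^d\times\{0,1\}$. Since $L_k$ may converge arbitrarily slowly, it is not clear that $N_d(k)$ is finite. We prove that

$$N_d(k)=k^{k/2+o(k)}\qquad\text{if }k\le d\le2^k,\tag{2}$$

and that $N_d(k)$ lies between $2^{k/25-o(k)}$ and $k^{k/2+o(k)}$ for every fixed $d\ge20$.

We know of no earlier bound on $N_d(k)$. On a finite sample, constructive algorithms make progress by fitting additional points one by one (see, e.g., [15]), but this says nothing about $L_k$. Greedy splitting is known to fail for tree classifiers [5, Ch. 20]. In our problem all parameters may be chosen anew when nodes are added.

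The closest work concerns exact representation. A single threshold gate with $k$ Boolean inputs never needs integer weights above $k^{k/2+o(k)}$ (Muroga, Toda, and Takasu [14]), and sometimes needs weights this large (Håstad [10], Alon and Vũ [1]). Large output weights in Boolean circuits of depth two were studied by Goldmann, Håstad, and Razborov [9]. Gibson and Cowan [8] and Brightwell, Kenyon, and Paugam-Moisy [4] studied which polyhedral regions one hidden layer can realize, by examining points where several hyperplanes meet. We borrow ideas from both lines of work. The new difficulty is that a competing network may use any hyperplanes, and may make new errors as long as it corrects more old ones.

Section II gives the upper bound. Section III shows how networks that force large weights produce plateaus of the sequence $L_k$, and Section IV constructs such networks. Section V draws the consequence for training.

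## II. An Upper Bound

We begin with the classical bound on weights [14]. Put $T=(k+1)^{(k+3)/2}$.

*Lemma 1:* The output weights in (1) can be chosen, without changing any decision, from a finite set depending only on $k$, and so that $1\le|f|\le T$ everywhere.

*Proof:* For $s\in\{-1,1\}^k$, let $y(s)=1$ if $c_0+\sum c_is_i>0$, and $y(s)=-1$ otherwise. The inequalities $y(s)(c_0'+\sum c_i's_i)\ge1$ define a nonempty polyhedron containing no line. A vertex of it solves a nonsingular system of $k+1$ equations with coefficients and right-hand sides $\pm1$. Cramer's rule and Hadamard's inequality give $|c_i'|\le(k+1)^{(k+1)/2}$. □

*Theorem 1:* For all $d$ and $k$,

$$N_d(k)\le5d(k+1)^{(k+3)/2}.$$

*Proof:* Take $k$-node networks $f_n$ with $L(f_n)\to L_k$, all with the same output weights from Lemma 1. Along a subsequence, every node converges at every point. Indeed, after normalization the affine functions defining a node converge to a nonzero affine function. This gives convergence off its zero set, on which we repeat the argument in lower dimension. The limit $f$ of the $f_n$ satisfies $1\le|f|\le T$ and $L(f)=L_k$.

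Suppose that $L_k>L^*$. By the symmetry of the classes we may assume that $E=\{f<0,\ \eta>1/2+\epsilon\}$ has positive $\mu$-measure for some $\epsilon>0$. Let $S_r$ be the closed ball of radius $r$ about a point $z$. By the differentiation theorem for Radon measures [13, Ch. 2], we can choose $z\in E$ so that

$$\lim_{r\to0}\frac{\mu(S_r\setminus E)}{\mu(S_r)}=0,\qquad\liminf_{r\to0}\frac{\mu(S_r)}{r^d}>0.\tag{3}$$

Take $m=\lfloor dT\rfloor+1$ unit vectors $v_j$, any $d$ of them linearly independent, and put

$$\varphi(x)=\frac1d\sum_{j=1}^m I_{\{|v_j^T(x-z)|\le r\}}.$$

This is a network with $2m$ nodes, and $\varphi>T$ on $S_r$. There is a $C\ge2$, independent of $r$, such that a point outside $S_{Cr}$ lies in fewer than $d$ of the slabs. At such a point $0\le\varphi<1$. Therefore

$$L(f+\varphi)-L(f)\le-2\epsilon\,\mu(S_r\cap E)+\mu(S_{Cr}\setminus E).\tag{4}$$

By the second part of (3), there are arbitrarily small $r$ with $\mu(S_{Cr})\le C^{d+1}\mu(S_r)$. By the first part, the right side of (4) is negative for such an $r$ if it is small enough. Finally, $L(f_n+\varphi)\to L(f+\varphi)<L_k$, and $f_n+\varphi$ has $k+2m\le5dT$ nodes. □

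## III. From Large Weights to Plateaus

For a network $F$, let $\|F\|$ be the sum of the absolute values of its output weights, excluding the constant term. We say that $F$ *realizes* $h$ with margin $w>0$ on an open set $U$ if, Lebesgue almost everywhere in $U$,

$$F\ge w\ \text{ where }h>0,\qquad F\le-w\ \text{ where }h\le0.$$

We call $h$ *$M$-fragile on $U$* if every such $F$, with any number of nodes, has $\|F\|\ge Mw$. Fragility is preserved by affine changes of coordinates and by enlarging $U$. By Fubini's theorem it is also preserved by adding variables on which $h$ does not depend.

Now split the coordinates into $p\ge3$ blocks, and consider a network

$$f(x)=f_1(x_1)+\cdots+f_p(x_p)$$

with $k$ nodes in all. We require that each $f_j$ has at least one node, that the constant terms and all the $b_i$ are zero, and that the hyperplanes of the nodes are distinct. A point of the space, or of a block, is *regular* if it lies on none of its hyperplanes. Thus $f(-x)=-f(x)$ at regular points. We call $f$ *$M$-rigid* if the following hold.

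(A) Fixing any two blocks at regular points leaves a network that is $M$-fragile on every neighborhood of the origin.

(B) There is a regular point $x^+$ such that $f>0$ at every regular point that differs from $x^+$ in at most one block.

Fix a closed ball $B$ of regular points about $x^+$. The next lemma says that a network which nearly agrees with $f$ outside $B$ has almost no freedom inside it.

*Lemma 2:* Let $f$ be $M$-rigid, let $K\le M/(k+1)^2$, and let $\rho_n>0$ be bounded. Let $F_n$ be networks with $K$ nodes such that, in every bounded region outside $B$, the decisions of $F_n$ and $f$ differ on a set of volume $o(\rho_n)$. Then, along a subsequence, $B\cap\{F_n\le0\}$ is covered by $K$ slabs of width $o(\rho_n)$.

*Proof:* We pass to subsequences without comment.

*Step 1) Merging nearby nodes.* (Compare the compactness argument in [12].) By Lemma 1 we may assume that the output weights do not depend on $n$. Write each nonconstant node as $\sigma(\ell_{in})$, where $\ell_{in}$ is affine with unit gradient. If $|\ell_{in}(0)|\to\infty$, the node is eventually constant on each bounded set, and we absorb it into the constant term. The remaining $\ell_{in}$ converge. Append the nodes of $f$ with weight zero.

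Fix a norm $|\cdot|$ on affine functions. We may assume that all ratios $|\ell_{in}\pm\ell_{jn}|/\rho_n$ converge in $[0,\infty]$. Call $i$ and $j$ equivalent if one of their two limits is zero. Distinct nodes of $f$ are inequivalent, since $\rho_n$ is bounded.

Choose a representative of each class, taking a node of $f$ whenever there is one. Replace every node by its representative, with the appropriate sign. On a bounded set this changes $F_n$ only in $K$ slabs of width $o(\rho_n)$. Hence the hypothesis also holds for the resulting networks

$$\tilde F_n=G+\sum_{i\in J}w_i\sigma(\ell_{in}),\qquad|J|\le K,$$

where $G$ is a fixed network on the nodes of $f$. It suffices to prove that $\tilde F_n>0$ on $B$. Put

$$R=\sum_{i\in J}|w_i|,\qquad W=\|G\|+R.$$

*Step 2) Restriction to a new hyperplane.* Fix $i\in J$ with $w_i\ne0$. Write $\ell_n=\ell_{in}$, let $\nu_n$ be its gradient, and let $H$ be the zero set of $\lim\ell_n$. The orthogonal projection onto $\{\ell_n=0\}$ is $\pi_nx=x-\ell_n(x)\nu_n$.

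Let $\ell_n'$ be any other representative, possibly a node of $f$. Then $\ell_n'\circ\pi_n=\ell_n'-\alpha_n\ell_n$ for a scalar $\alpha_n$. This function has norm at least a constant times $\rho_n$. Otherwise, comparing gradients would give $|\alpha_n|=1+o(\rho_n)$, and the two nodes would be equivalent. Since the function is constant in the direction $\nu_n$, which tends to the normal of $H$, such a lower bound also holds for its restriction to $H$. Divided by its norm, the restriction converges to a nonzero affine function $\lambda$ on $H$.

Replace each $\sigma(\ell_n')$ by the corresponding $\sigma(\lambda)$. This turns $\tilde F_n-w_i\sigma(\ell_n)$ into a network $F$ on $H$ with $\|F\|\le W$, and it turns $f$ into a network $f_H$. Every node of $f$ is simply restricted to $H$, except a node whose hyperplane is $H$ itself.

We claim that $F$ realizes $f_H$ with margin $|w_i|$ on $H\setminus B$. Take a point of $H\setminus B$ where no $\lambda$ vanishes. For a small neighborhood $Z$ of it in $H$, a small $c>0$, and large $n$, the sets

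$$\{\pi_nz\pm\tau\nu_n:\ z\in Z,\ 0<\tau<c\rho_n\}$$

lie outside $B$ and have volume at least a constant times $\rho_n$. On them $f$ takes the value of $f_H$ at our point, while $\tilde F_n$ takes the values $F\pm w_i$. By hypothesis, both values must give the same decision as $f_H$. This proves the claim.

*Step 3) The network $f_H$ is $M$-fragile on $H\setminus B$.* We may assume that the equation of $H$ involves the first block. Let $H_1$ be the part of $H$ where $x_2=\cdots=x_p=0$. Coordinates on $H_1$, together with $x_2,\dots,x_p$, extend to affine coordinates on $H$. For $j\ge2$, let $H_j$ be the part of $H$ where all blocks other than $1$ and $j$ vanish.

No function $\lambda$ belonging to block $j$ vanishes identically on $H_j$. In block 1, at most one node has $H_1$ as its hyperplane within that block, and the $\lambda$ of any other node does not vanish identically on $H_1$. The $\lambda$ of the exceptional node, if there is one, is nonzero on $H$. It therefore cannot vanish identically on every $H_j$. After renumbering, we can choose $z\in H_2$ at which no $\lambda$ of block 1 or 2 vanishes.

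Near $z$, the nodes of these two blocks are constant, and their values are those attained at regular points of the blocks. If $H$ is itself a hyperplane of $f$, such a regular point is obtained by moving $z_1$ slightly to the side indicated by $\lambda(z)$. Also $z\notin B$, since $z_3=0$. The assertion now follows from (A).

Steps 2 and 3 give $|w_i|\le W/M$ for all $i\in J$. Hence

$$R\le W/(k+1)^2.\tag{5}$$

*Step 4) The value on $B$.* We have $|\tilde F_n-G|\le R$. For large $n$, every open cell of the arrangement of $f$ contains points where $\tilde F_n$ and $f$ decide alike. Thus, at regular points,

$$G\ge-R\ \text{ where }f>0,\qquad G\le R\ \text{ where }f<0.$$

Suppose that $\tilde F_n\le0$ somewhere in $B$. Then $|G(x^+)|\le R$. Write

$$G(x)=G(x^+)+\sum_jD_j(x_j),\qquad D_j(x_j^+)=0.$$

Altering block $j$ of $x^+$ and using (B) gives $D_j\ge-2R$ at all regular points. Altering block $j$ of $-x^+$ keeps $f$ negative, so

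$$D_j\le R-G(x^+)-\sum_{l\ne j}D_l(-x_l^+)\le2pR.$$

Each output weight of $G$ is half of a jump of some $D_j$, so it has absolute value at most $(p+1)R$. As $p\le k$, we get $W\le(k^2+k+1)R$. With (5), this forces $W=0$. But then $\tilde F_n$ is constant, which is impossible because $f$ takes both signs. □

*Lemma 3:* Let $f$ be an $M$-rigid network with $k$ nodes, let $k\le K\le M/(k+1)^2$, and let $0<\delta<1/2$. There is a distribution, under which $X$ has a density, such that

$$L^*=0\qquad\text{and}\qquad L_k=L_{k+1}=\cdots=L_K\ge1/2-\delta.\tag{6}$$

*Proof:* Let $\mu_0$ be the standard normal distribution conditioned on the complement of $B$, and put $y_n(x)=\sigma(\sin(n|x|^2))$. Define a distribution for each $n$ as follows. With probability $\delta$, draw $X$ from $\mu_0$ and let $Y$ be the decision of $f$. Otherwise draw $X$ uniformly from $B$ and let $Y=(1+y_n(X))/2$. Clearly $L^*=0$.

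On any line, $|x|^2$ is a constant plus $\tau^2$, where $\tau$ is signed arc length. On either side of $\tau=0$, the intervals of constant sign of $y_n$ have lengths at most $\sqrt{\pi/n}$, decreasing after the first. So the integral of $y_n$ over any segment is $O(n^{-1/2})$. Integrating over lines parallel to a slab, we obtain

$$\Big|\int_C y_n\,dx\Big|\le\frac{A\epsilon}{\sqrt n}\tag{7}$$

for every convex $C\subset B$ contained in a slab of width $\epsilon$. Here $A$ depends only on $B$. In particular, $L(f)\to(1-\delta)/2$.

Suppose that for infinitely many $n$ some $K$-node network $F_n$ has $L(F_n)<L(f)$. Put $E_n=B\cap\{F_n\le0\}$, and let $\Delta_n$ be the set where $F_n$ and $f$ decide differently. Since $f>0$ on $B$,

$$L(F_n)-L(f)=\delta\mu_0(\Delta_n)+\frac{1-\delta}{\operatorname{vol}B}\int_{E_n}y_n\,dx.$$

Thus $\gamma_n=-\int_{E_n}y_n\,dx$ is positive, and $\mu_0(\Delta_n)=O(\gamma_n)$.

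The set $E_n$ is a disjoint union of at most $2^K$ convex sets, so $\rho_n=\sqrt n\,\gamma_n$ is bounded by (7). Since $\gamma_n=o(\rho_n)$, Lemma 2 applies. Along a subsequence, the boundaries of its slabs cut $E_n$ into a bounded number of convex pieces, each in a slab of width $o(\rho_n)$. Now (7) gives

$$\gamma_n=o(\rho_n/\sqrt n)=o(\gamma_n),$$

a contradiction. Hence (6) holds for all large $n$. □

## IV. The Length of the Plateaus

We first obtain exponential fragility in three dimensions.

*Lemma 4:* For every $m\ge1$ there is a network $h$ on $\mathcal R^3$, with $5m+2$ nodes on distinct planes, that is $2^m$-fragile on some ball.

*Proof:* Put $\ell_j(u)=u_1+ju_2+j^2u_3+j^3$ for $0\le j\le m$, and start with

$$\sum_{j=0}^m4^j\sigma(\ell_j)-\sum_{j=1}^m4^{j-1}\Big(\tfrac32\sigma(\ell_j+\ell_{j-1})+\tfrac12\sigma(\ell_j-\ell_{j-1})\Big).$$

Any four of the $\ell_j$ are linearly independent. So the line $e_j=\{\ell_j=\ell_{j-1}=0\}$ lies in exactly four of these planes. A large sphere meets $e_j$ in two points $p_j,p_j'$ that lie on no further plane. Choose also a point $p_0$ of the sphere that lies only on $\{\ell_0=0\}$.

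Each of these $2m+1$ points can be strictly separated from the others by a plane. With one more node for each, we can therefore add arbitrary constants to the network near the individual points. Choose them so that $h=\sigma(\ell_0)$ near $p_0$ and, writing $x=\ell_j$ and $y=\ell_{j-1}$,

$$4^{1-j}h=4\sigma(x)+\sigma(y)-\tfrac32\sigma(x+y)-\tfrac12\sigma(x-y)+\begin{cases}0&\text{near }p_j,\\7/2&\text{near }p_j'.\end{cases}\tag{8}$$

Let $F$ realize $h$ with margin $w$ on an open ball containing the sphere. Combine its nodes that share a plane, and let $w_j$ be the coefficient of $\sigma(\ell_j)$. Crossing $\{\ell_0=0\}$ at a generic point near $p_0$ shows that $w_0\ge w$.

Fix $j\ge1$, and let $\Phi$ be the sum of the terms of $F$ whose planes contain $e_j$. Off these planes, $\Phi$ is an odd function of the direction of $(x,y)$. Move $p_j$ and $p_j'$ slightly along $e_j$ to avoid all other planes of $F$. Near the two points, $F$ then equals $\Phi+\theta$ and $\Phi+\theta'$ for constants $\theta,\theta'$. Immediately beside the four half-axes we have the following values, for some $\alpha$ and $\beta$.

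| Position | First four terms of (8) | $\Phi$ |
|---|---|---|
| $x=0^\pm,\ y>0$ | $\pm4$ | $\alpha\pm w_j$ |
| $x=0^\pm,\ y<0$ | $\pm4$ | $-\alpha\pm w_j$ |
| $y=0^\pm,\ x>0$ | $2\pm1$ | $\beta\pm w_{j-1}$ |
| $y=0^\pm,\ x<0$ | $-2\pm1$ | $-\beta\pm w_{j-1}$ |

The signs of $h$ near $p_j$ give

$$\theta+\beta-w_{j-1}>0>\theta-\beta+w_{j-1},$$

so $\beta>w_{j-1}$. The signs near $p_j'$ give

$$\theta'\pm\alpha-w_j<0<\theta'-\beta-w_{j-1}.$$

Hence $w_j>\theta'>\beta+w_{j-1}>2w_{j-1}$, and $\|F\|\ge w_m\ge2^mw$. □

*Theorem 2:* Let $d\ge20$, $0<\delta<1/2$, and $k\le K\le2^{k/25-2}/(k+1)^2$, where $k\ge40$. Then (6) holds for some distribution under which $X$ has a density on $\mathcal R^d$. In particular,

$$N_d(k)\ge2^{k/25-o(k)}.$$

*Proof:* Take $h$ from Lemma 4 with $m=\lfloor(k-15)/25\rfloor\ge k/25-2$, written in the form (1). On $\mathcal R^4$ define

$$\hat h(u,t)=c_0\sigma(t)+\sum_ic_i\sigma(a_i^Tu+b_it).$$

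For $t>0$ this equals $h(u/t)$. Taking a suitable slice with small $t$ shows that $\hat h$ is $2^m$-fragile on every neighborhood of the origin. Put

$$f(x)=\hat h(x_1)+\cdots+\hat h(x_5),$$

and attach any unused coordinates to the first block. This network has $25m+15\le k$ nodes.

Fix two blocks, say $x_1$ and $x_2$, at regular points. For $x_3$ near $-\epsilon x_1$ and $x_4$ near $-\epsilon x_2$, we have $f=\hat h(x_5)$. As $\epsilon>0$ is arbitrary, (A) holds with $M=2^m$. For (B), let every block of $x^+$ maximize $\hat h$ over regular points. Lemma 3 completes the proof. □

To match Theorem 1 we use blocks of dimension one. As in [10] and [1], large weights will be forced by a Hadamard matrix. In addition, the construction must survive the fixing of any two inputs.

Call a finite list of integers *balanced* if its sum is zero and, for any two entries, some zero-sum sublist contains exactly one of them. Complements of zero-sum sublists then have sum zero. So any prescription of membership for at most two entries is met by a zero-sum sublist. The *quadruple* $(t,t,-t,-t)$ is an example.

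*Lemma 5:* Let $m=2^\nu-1$ with $\nu\ge3$, and put $q=(m+1)/4$ and $Q=q^m$. There is a balanced list of $2m+4$ integers, with entries $u_1=1$ and $u_{m+1}=Q$, that has the following property. If each entry $u$ is replaced by a real number $\tilde u$, so that the new sum of every zero-sum sublist lies in $[-\lambda,\lambda]$, then

$$|\tilde u_{m+1}-Q\tilde u_1|\le10Q\lambda.$$

*Proof:* Identify $1,\dots,m$ with the nonzero binary vectors of length $\nu$. Write $i\sim j$ if their scalar product is odd. Each index is related to $2q$ indices, and two distinct indices have $q$ of these in common. The entries are

$$u_i=q^{i-1}\ \ (i\le m+1),\qquad v_j=-\sum_{i\sim j}u_i\ \ (j\le m),\qquad z=z'=q\sum_{i\le m}u_i,$$

and $\omega=-\sum_{i\le m+1}u_i$. The whole list and the following sublists have sum zero:

$$\mathcal A_j=\{v_j\}\cup\{u_i:i\sim j\},\qquad\mathcal B_i=\{u_{i+1},z\}\cup\{v_j:j\sim i\},\qquad\mathcal C=\{z,z',v_1,\dots,v_m\}.$$

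So does $\mathcal B_1'$, obtained from $\mathcal B_1$ by using $z'$ in place of $z$.

The sublists $\mathcal A_j$ and $\mathcal B_1$ separate all pairs inside $\mathcal C$. The $\mathcal B_i$ separate all pairs outside $\mathcal C$ except $(u_1,\omega)$, which is separated by some $\mathcal A_j$. The remaining pairs are separated by $\mathcal C$. Thus the list is balanced.

Put $S=\sum_{i\le m}\tilde u_i$. Summing over the $\mathcal A_j$ gives $|\sum\tilde v_j+2qS|\le m\lambda$. Comparing $\mathcal B_1$ with $\mathcal B_1'$ gives $|\tilde z-\tilde z'|\le2\lambda$. With $\mathcal C$, these yield $|\tilde z-qS|\le(2q+1)\lambda$. Next, $\mathcal B_i$ and the $\mathcal A_j$ with $j\sim i$ give

$$|\tilde u_{i+1}+\tilde z-q\tilde u_i-qS|\le(2q+1)\lambda.$$

Hence $|\tilde u_{i+1}-q\tilde u_i|\le5q\lambda$. Summing a geometric series finishes the proof. □

We now chain many such lists, and protect the chain by row and column checks, as in Elias's product codes [6].

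*Lemma 6:* Let $m$ and $Q$ be as in Lemma 5, and let $g\ge2$. There is a $(Q/2)^{g^2}$-rigid network $f(x)=\sum_{i=1}^kc_i\sigma(x_i)$ on $\mathcal R^k$, where

$$k=(g^2+2g)(2m+28)+256g+25.\tag{9}$$

*Proof:* Put $D=64g+3$ and $t_b=DQ^b$. Arrange the indices $0\le b<g^2$ in a square array. For each of its $2g$ rows and columns $\Lambda$, put $t_\Lambda=\sum_{b\in\Lambda}t_b$. The weights $c_i$ consist of:

- for each of these $g^2+2g$ numbers $t$, the list of Lemma 5 multiplied by $t$, which we call the *long list* of $t$;
- for each such $t$, three quadruples with value $t$ and three with value $Qt$;
- $D+2$ quadruples with value 1;
- five entries equal to $1/2$.

The integer weights sum to zero, so $\sum|c_i|>2\max|c_i|$. Thus (B) holds with $x_i^+=\sigma(c_i)$.

For (A), fix two coordinates, and let $F$ realize the remaining network with margin $w$ near the origin. Evaluate $F$ at the points $(s_1\epsilon,s_2\epsilon^2,s_3\epsilon^3,\dots)$, where $s_i=\pm1$. For small $\epsilon$, none of them lies on a hyperplane of $F$, and each node of $F$ equals either a constant or one of the $\pm s_i$. We obtain an affine function of the signs that has margin $w$ and whose coefficients $w_i$ satisfy $|w_i|\le\|F\|$.

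Call a long list or quadruple *touched* if it contains a fixed coordinate. At most two are touched. Choose their other signs so that each contributes zero to $f$, which is possible because they are balanced. Also choose cancelling signs for four of the halves, including any that are fixed. Let $s$ be the sign of the fifth half and $\lambda$ its coefficient.

For a set $S$ of entries in untouched lists, give sign $+1$ to $S$ and $-1$ to the other such entries. Then, for a constant $w_*$,

$$f=2\sum_{S}c_i+\frac s2,\qquad F=w_*+2\sum_Sw_i+\lambda s.\tag{10}$$

Taking $S=\emptyset$ gives $\lambda\ge w$ and $|w_*|\le\lambda$. Using both signs of $s$ again shows that

$$\sum_Sc_i=0\quad\text{implies}\quad\Big|\sum_Sw_i\Big|\le\lambda.\tag{11}$$

For each value $t$ that has quadruples, select an untouched one. Let $[t]$ and $[-t]$ be the coefficients $w_i$ of one positive and one negative entry in it. By (11), $|[t]+[-t]|\le\lambda$.

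Put $\Delta(t)=[Qt]-Q[t]$. If the long list of $t$ is untouched, then by (11) the coefficients of its entries $tu_1$ and $tu_{m+1}$ are within $2\lambda$ of $[t]$ and $[Qt]$. Lemma 5 gives $|\Delta(t)|\le13Q\lambda$. Also by (11), $[t_\Lambda]$ is within $2\lambda$ of $\sum_{b\in\Lambda}[t_b]$, and $[Qt_\Lambda]$ is within $2\lambda$ of $\sum_{b\in\Lambda}[Qt_b]$. Hence

$$\Big|\Delta(t_\Lambda)-\sum_{b\in\Lambda}\Delta(t_b)\Big|\le3Q\lambda.\tag{12}$$

If the long list of $t_b$ is touched, then for the row or the column through $b$, no other long list occurring in (12) is touched. So for every $b<g^2$,

$$|[t_{b+1}]-Q[t_b]|\le16gQ\lambda.\tag{13}$$

It remains to start the chain. In an untouched quadruple with value 1, let $w_+$ and $w_-$ be the coefficients of an entry $1$ and an entry $-1$. In (10), the first entry alone with $s=-1$ gives $f>0$, while the second alone with $s=1$ gives $f<0$. Therefore $w_+-w_->\lambda$.

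Sum this over $D$ untouched quadruples. By (11) we get $[D]-[-D]\ge(D-2)\lambda$, and hence

$$[t_0]=[D]\ge(D-3)\lambda/2=32g\lambda.$$

By (13) and induction, $[t_{b+1}]\ge(Q/2)[t_b]$. Thus $\|F\|\ge[t_{g^2}]\ge(Q/2)^{g^2}w$. □

We can now prove the main lower bound.

*Theorem 3:* There are integers $K=k^{k/2-o(k)}$ such that, for all large $k$, every $d\ge k$, and every $0<\delta<1/2$, (6) holds for some distribution under which $X$ has a density on $\mathcal R^d$. Consequently (2) holds.

*Proof:* Choose $m=2^\nu-1$ with $k/\log k\le m+1<2k/\log k$. Let $g$ be the largest integer for which the right side of (9) is at most $k$. Then $g\to\infty$ and

$$g^2m=(1/2-o(1))k,\qquad\log q=(1-o(1))\log k.$$

It follows that $(Q/2)^{g^2}=k^{k/2-o(k)}$. Attach the unused coordinates to the first block and apply Lemmas 6 and 3. Theorem 1 supplies the upper bound in (2). □

## V. The Problem of Stopping

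A natural way to select $k$ is to enlarge the network until further nodes no longer help. Given $n$ independent copies of $(X,Y)$, let $\hat L(f)$ be the fraction that $f$ misclassifies, and let $\hat L_k$ be its minimum over $k$-node networks. Two nodes can isolate any single training point, so small improvements have to be disregarded.

Fix a *look-ahead* function $K(k)>k$. Let $\hat k$ be the smallest $k\ge0$ for which

$$\hat L_k-\hat L_{K(k)}\le n^{-1/4}\qquad\text{or}\qquad k\ge\sqrt n,$$

and let $\hat f_n$ minimize $\hat L$ over networks with $\hat k$ nodes. The rule is *strongly universally consistent* if $L(\hat f_n)\to L^*$ with probability one for every distribution.

*Theorem 4:* This rule is strongly universally consistent on $\mathcal R^d$ if and only if $K(k)\ge N_d(k)$ for every $k$. If $d\ge20$ and $K(k)=2^{o(k)}$, then for every $\delta>0$ there is a distribution with a density and $L^*=0$ for which

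$$\liminf_{n\to\infty}L(\hat f_n)\ge1/2-\delta\quad\text{with probability one.}$$

*Proof:* A hidden node splits $n$ points in at most $(n+1)^{d+1}$ ways. Given the hidden nodes, the output splits them in at most $(n+1)^{k+1}$ ways. The Vapnik–Chervonenkis inequality [5, Ch. 12] therefore gives, over $k$-node networks,

$$\Pr\{\sup_f|\hat L(f)-L(f)|>\epsilon\}\le8(n+1)^{(d+2)k+1}e^{-n\epsilon^2/32}.$$

By the Borel–Cantelli lemma, with probability one, $\hat L_k-L_k=o(n^{-1/4})$ for each fixed $k$, and $L(\hat f_n)-L_{\hat k}\to0$.

Suppose that $K(k)\ge N_d(k)$ for all $k$. If $L_k>L^*$, then $\hat L_k-\hat L_{K(k)}$ has a positive limit, so eventually $\hat k\ne k$. Since $L_k\to L^*$ [7, Lemma 1], it follows that $L_{\hat k}\to L^*$.

Conversely, if $K(k)<N_d(k)$ for some $k$, there is a distribution with $L_k=L_{K(k)}>L^*$. For it, eventually $\hat k\le k$, and so $L(\hat f_n)\ge L_k$. Using the distribution of Theorem 2 gives the last assertion. □

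## VI. Conclusion

A network classifier that is not Bayes optimal can always be improved within a number of nodes that does not depend on the distribution. This number is $k^{k/2+o(k)}$ for $k\le d\le2^k$, and it is at least exponential in $k$ in every fixed dimension $d\ge20$. Thus the error probability, unlike the squared error, can give no sign over a very long range of sizes that a better network exists. This is an obstacle to growth guided by the error count. It does not rule out fast consistent training by other means.

Two questions remain open. In fixed dimension there is a gap of a factor $\log k$ in the exponent between Theorems 1 and 2. We have also not determined the smallest dimension in which exponential plateaus occur. Lemma 2 uses fragility only within hyperplanes, and Lemma 4 provides it in three dimensions, which suggests the following.

*Conjecture:* $N_d(k)$ is bounded by a polynomial in $k$ if and only if $d\le3$.

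## References

[1] N. Alon and V. H. Vũ, "Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs," *J. Combin. Theory Ser. A*, vol. 79, pp. 133–160, 1997.

[2] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inform. Theory*, vol. 39, pp. 930–945, 1993.

[3] A. R. Barron, A. Cohen, W. Dahmen, and R. A. DeVore, "Approximation and learning by greedy algorithms," *Ann. Statist.*, vol. 36, pp. 64–94, 2008.

[4] G. Brightwell, C. Kenyon, and H. Paugam-Moisy, "Multilayer neural networks: One or two hidden layers?" in *Advances in Neural Information Processing Systems 9*, 1996, pp. 148–154.

[5] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. New York: Springer, 1996.

[6] P. Elias, "Error-free coding," *Trans. IRE Professional Group Inform. Theory*, vol. 4, pp. 29–37, 1954.

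[7] A. Faragó and G. Lugosi, "Strong universal consistency of neural network classifiers," *IEEE Trans. Inform. Theory*, vol. 39, pp. 1146–1151, 1993.

[8] G. J. Gibson and C. F. N. Cowan, "On the decision regions of multilayer perceptrons," *Proc. IEEE*, vol. 78, pp. 1590–1594, 1990.

[9] M. Goldmann, J. Håstad, and A. Razborov, "Majority gates vs. general weighted threshold gates," *Comput. Complexity*, vol. 2, pp. 277–300, 1992.

[10] J. Håstad, "On the size of weights for threshold gates," *SIAM J. Discrete Math.*, vol. 7, pp. 484–492, 1994.

[11] L. K. Jones, "A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training," *Ann. Statist.*, vol. 20, pp. 608–613, 1992.

[12] P. C. Kainen, V. Kůrková, and A. Vogt, "Best approximation by linear combinations of characteristic functions of half-spaces," *J. Approx. Theory*, vol. 122, pp. 151–159, 2003.

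[13] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge: Cambridge Univ. Press, 1995.

[14] S. Muroga, I. Toda, and S. Takasu, "Theory of majority decision elements," *J. Franklin Inst.*, vol. 271, pp. 376–418, 1961.

[15] J. M. Torres Moreno and M. B. Gordon, "Efficient adaptive learning for classification tasks with binary units," *Neural Computation*, vol. 10, pp. 1007–1030, 1998.
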